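# The Iteration Complexity of Sparse Recovery with Diffusion Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a pretrained diffusion model is the prior in an inverse problem, the cost of inference is the number of score evaluations. Consider compressed sensing in dimension $n$ with $m$ measurements, noise level $\sigma$ and a Bernoulli–Gaussian prior of sparsity $k$. Lee, Xu and Chi recently proved that a likelihood-guided annealed Langevin sampler succeeds after $\widetilde O(n^6/(mk^2\sigma^2))$ steps. We show that the same sampler, with different step sizes, needs only $\widetilde O(n^{5/2}/(m\sqrt k\,\sigma))$ steps, up to terms that are of lower order under strong undersampling. The bound covers both recovery and posterior sampling in total variation. It keeps the number of measurements and the notion of score error unchanged, and it depends better on the accuracy. We also prove that a guarantee of this kind requires $\widetilde\Omega(n^{5/2}/(mk\sigma))$ steps, however the decreasing levels and the step sizes are tuned. This determines the exponents of $n$, $m$ and $\sigma$.

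**Keywords:** diffusion models, annealed Langevin dynamics, sparse recovery, iteration complexity

## 1 Introduction

A diffusion model describes a distribution through the scores of its Gaussian smoothings [SE19]. Adding a likelihood gradient to these scores gives a solver for inverse problems that needs no retraining [JAD+21]. Every step of such a solver calls the score network, so its usefulness depends on how many steps it takes.

### 1.1 The cost of using diffusion models as priors

Lee, Xu and Chi [LXC26] gave the first polynomial bound for sparse recovery with a diffusion prior. They analyzed annealed Langevin dynamics with a Bernoulli–Gaussian prior, using a nearly optimal number of measurements and scores that are accurate only in mean square. Their step count is of order $n^6$, and they ask how far it can be reduced.

### 1.2 Our contribution

We answer this question up to logarithms and a factor $\sqrt k$. The table shows the number of steps, without logarithms, in the following regime: the prior sparsity is $k$, the signal energy is $O(k)$, $m\le n^{1/3}$, and $1/\sigma$ and $1/\varepsilon$ are polynomial in $n$.

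| | [LXC26] | This paper |
|---|---|---|
| Recovery with failure probability $\varepsilon$ | $\dfrac{n^6}{mk^2\sigma^2\varepsilon^3}$ | $\dfrac{n^{5/2}}{m\sqrt k\,\sigma\,\varepsilon^{5/3}}$ |
| Posterior sampling with error $\varepsilon$ | $\dfrac{n^6}{mk^2\sigma^2\varepsilon^6}$ | $\dfrac{n^{5/2}}{m\sqrt k\,\sigma\,\varepsilon^{3}}$ |
| Lower bound | none | $\dfrac{n^{5/2}}{mk\sigma}$ |

- Theorems 1 and 2 give the upper bounds for all $m\le n$ meeting the sample-size condition of [LXC26], all $\sigma\le1$, and all three of their matrix families. Only the step sizes of the sampler change. Theorem 1 also gives a guarantee with no minimum signal strength.
- Theorem 3 gives the lower bound. With fewer steps, a score estimate of tiny mean squared error makes the sampler fail.

The exponent $5/2$ has two sources. A weak coordinate becomes detectable near the level $t\approx\sigma^2m/n$. There it needs Langevin time $t\cdot n^2/(mk\sigma)$ to leave the spike of the prior. In addition, the steps must be of size about $t/\sqrt n$, or the iterates leave the region where the score is known to be accurate.

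### 1.3 Related works

The closest work is [LXC26]. We use its structural results on the targets, which are stated in Appendix A.1, and we replace its analysis of the dynamics. Other guarantees for diffusion priors appear in [LT25, XGP25]. Samplers that use the explicit form of a spike-and-slab prior, such as [KSTZ26], are not subject to our lower bound.

Several of our tools have precedents.

- The first-order correction to the invariant law of the Euler scheme is classical [TT90, DF12]. Steps of order $n^{-1/2}$ were justified for smooth strongly log-concave targets in [LZT22].
- The decay of Rényi divergence under a Poincaré inequality is from [VW19]. Rényi tracking of moving targets under a log-Sobolev inequality is studied in [XZZ26].
- Warm starts are used to absorb mean squared score error in [LLT22]. Treating the transport of the target as a drift error follows [GTC25].
- Langevin dynamics can fail by leaving the set where an $L^2$ score bound is informative, as shown in [XGP25, CCSW26]. Our lower bound turns this mechanism into a constraint on every schedule.

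Two ingredients of the upper bound are specific to this paper. After an explicit correction, the Euler error is of fourth order and comes only from the few coordinates lying between spike and slab. Also, the slow part of the target moves at speed $\sqrt k$ with high probability.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. For a measure $\mu$ and a kernel $K$, we write $\mu g=\int g\,d\mu$ and $\operatorname{Var}^Kg=Kg^2-(Kg)^2$. The squared Hellinger distance is $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Scalar functions act on vectors coordinatewise, and $A_i$ is the $i$-th column of $A$.

## 2 Problem formulation

We observe
$$y=Ax^\star+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_m),\tag{1}$$
where $A\in\mathbb R^{m\times n}$, $m\le n$, and $0<\sigma\le1$ is known.

**Sparse signal prior.** For $1\le s\le n/2$, the prior $p_\star=\mathsf{BG}(s,n)$ has independent coordinates with law $(1-\frac sn)\delta_0+\frac sn\mathcal N(0,1)$. The posterior under (1) is $p_\star(\cdot\mid y)$.

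**Goal.** Let $p_t=p_\star*\mathcal N(0,tI_n)$. Given estimates $\widehat s_t$ of $\nabla\log p_t$, we want to recover $x^\star$, or sample the posterior, with few evaluations of $\widehat s_t$. For an accuracy $0<\varepsilon<1$ we set
$$L=\log\frac{en}{\varepsilon\sigma},$$
and $\widetilde O$ and $\widetilde\Omega$ hide powers of $L$.

## 3 Diffusion-based inverse solver

**Tilted targets.** For $t>0$ let
$$\Pi_t(x)\propto p_t(x)\exp\Big(-\frac{\|Ax-y\|^2}{2a_t}\Big),\qquad a_t=\sigma^2+2t.\tag{2}$$

**Annealed Langevin sampler.** With independent standard Gaussian vectors $\xi_j$, iterate
$$\widehat X_{j+1}=\widehat X_j+h_j\Big[\widehat s_{t_j}(\widehat X_j)+\frac{A^\top(y-A\widehat X_j)}{a_{t_j}}\Big]+\sqrt{2h_j}\,\xi_j,\qquad 0\le j<N.\tag{3}$$

The parameters depend on an effective sparsity $\bar k\ge s$ and a tolerance $\eta\in\{\varepsilon,\varepsilon^2\}$. Put $\bar\sigma=1$ if $m\le n/L^2$, and $\bar\sigma=\sigma$ otherwise. With a large universal constant $C_1$, define
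$$N_0=\frac{\sqrt{\bar k}\,n^{5/2}}{ms\sigma}+\frac{\bar k\,n^{7/3}}{m(s\bar\sigma)^{4/3}}+\frac{n^2}{m^{1/3}},\qquad N=\Big\lceil\frac{L^{2C_1}N_0}{\eta^{4/3}\varepsilon^{1/3}}\Big\rceil.\tag{4}$$

- *Levels.* Take $\tau=e^{-4L}$, $T=n/\tau$ and $t_j=T(\tau/T)^{j/N}$.
- *Step sizes.* Take $h_j=\gamma_{t_j}t_j$, where
$$\gamma_t=\frac{L^{C_1}\mathcal T_t}{\eta N},\qquad \mathcal T_t=n+\frac{\sqrt{\bar k}\,n^2}{ms\sqrt{v_t}},\qquad v_t=a_t+\frac{tn}m.\tag{5}$$
- *Initialization.* Draw $\widehat X_0$ from the Gaussian law $\mu_{\sf init}\propto\exp(-\|x\|^2/2T-\|Ax-y\|^2/2a_T)$.

The targets, update, geometric schedule and initialization are those of [LXC26], where $\gamma_t$ is constant in $t$.

## 4 Main theorems

**Sensing matrix ensemble.** The matrix is independent of the signal and the noise, and belongs to one of three families.

1. The entries of $\sqrt mA$ are i.i.d., with mean zero, variance one and sub-Gaussian norm at most $\kappa$.
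2. The rows of $\sqrt{m/n}\,A$ form a uniformly random $m$-subset of the rows of an orthogonal matrix with entries bounded by $\kappa_b/\sqrt n$.
3. The matrix is deterministic, with unit columns, $AA^\top=(n/m)I_m$, and $|A_i^\top A_j|\le\kappa_f/\sqrt m$ for $i\ne j$.

Here $\kappa,\kappa_b,\kappa_f\ge1$. In the three cases we assume, as in [LXC26],
$$m\ge C\kappa^8\bar kL^4,\qquad m\ge C\kappa_b^2\bar kL^7,\qquad m\ge C\kappa_f^2\bar k^2L^4.\tag{6}$$

**Score estimation error.** We use the error functional of [LXC26],
$$\mathcal E_{\sf sc}(A,x^\star)=\mathbb E_\zeta\sum_{j<N}h_j\,\Pi_{t_j}\|\widehat s_{t_j}-\nabla\log p_{t_j}\|^2.\tag{7}$$
Its average over $A$ is $\mathcal E_{\sf sc}(x^\star)$, and the further average over $x^\star\sim p_\star$ is $\mathcal E_{\sf sc}$. Our step sizes satisfy $N\gamma_t\le2L^{C_1}n^2/(s\sigma\eta)$, and theirs satisfy $N\gamma\ge n^2/(s\sigma\eta)$. So, up to logarithms, no range of levels receives more weight in (7) than it does there.

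### 4.1 Recovery guarantees for fixed signals

**Theorem 1 (Recovery).** *Let $x^\star$ be $k$-sparse with support $S$, let $\bar k\ge s+k+\|x^\star\|^2$, and assume (6). Run the sampler with $\eta=\varepsilon$, so that $N=\widetilde O(N_0\varepsilon^{-5/3})$. With probability at least $1-C\varepsilon-C\mathcal E_{\sf sc}(x^\star)$, the following hold.*

*(a) $\|\widehat X_N-x^\star\|\le C\sigma\sqrt{\bar k}\,L$.*

*(b) $\|\widehat X_N-x^\star\|\le C\sigma\big(\sqrt k+\log\frac{en}\varepsilon\big)$, provided that*
$$s\sigma\sqrt{\log\tfrac{en}\varepsilon}\le c,\qquad\min_{i\in S}|x_i^\star|\ge C\sigma\sqrt L,\qquad\sigma\|x^\star\|\le c\big(\sqrt k+\log\tfrac{en}\varepsilon\big).\tag{8}$$

Part (b) has the hypotheses and conclusion of [LXC26, Theorem 1], which uses $\widetilde O(n^6/(ms^2\sigma^2\varepsilon^3))$ steps. Part (a) needs none of the conditions (8). One may take for $\bar k$ the largest value allowed by (6), which requires no knowledge of the signal.

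- **Size of the gain.** The ratio of $N_0$ to $n^6/(ms^2\sigma^2)$ is always at most $3n^{-4/3}$. Under (8) it is at most $3n^{-8/3}$.
- **The leading term.** Suppose $m\le n/L^2$. The first term of $N_0$ dominates if $m\le n^{1/3}$. Up to logarithms, it also dominates if $m=\widetilde O(s)$ and $s\sigma\le1$.

### 4.2 Posterior sampling guarantees

Let $\mathcal D_t(x,\cdot)$ be the law of $Z\sim p_\star$ given $Z+\sqrt t\,\xi=x$, with $\xi$ standard Gaussian. As in [LXC26], the sampler ends with one draw $\widehat Z\sim\mathcal D_\tau(\widehat X_N,\cdot)$.

**Theorem 2 (Posterior sampling).** *Let the signal be drawn from $\mathsf{BG}(s,n)$, put $\bar k=5(s+\log\frac1\varepsilon)$, and assume (6). Run the sampler with $\eta=\varepsilon^2$, so that $N=\widetilde O(N_0\varepsilon^{-3})$. Then*
$$\mathbb E\,\mathsf{TV}\big(\mathcal L(\widehat Z\mid A,y),\,p_\star(\cdot\mid y)\big)\le C\big(\varepsilon+\sqrt{\mathcal E_{\sf sc}}\big).$$

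For $\sigma\le1$, [LXC26, Theorem 2] reaches this conclusion in $\widetilde O(n^6/(ms^2\sigma^2\varepsilon^6))$ steps.

### 4.3 A lower bound for all schedules

In this subsection $L=\log(en/\sigma)$. Call a deterministic schedule *admissible* if
$$e^{100L}\ge t_0\ge t_1\ge\dots\ge t_{N-1},\qquad e^{-100L}\le h_j\le t_j.$$
The sampler is (3), started from $\mu_{\sf init}$ with $T=t_0$.

**Theorem 3 (Lower bound).** *Suppose $L\le n^c$, $k\ge\max\{s,L^2\}$, $\sigma\le1/(kL^2)$ and $m\le n^{1/3}$, and assume (6) with $\bar k=3k$. Let $x^\star=\sigma L^2\mathbf 1_S$ with $|S|=k$. With probability at least $1-1/n$ over $A$, there is a score estimate $\widehat s$ with the following property. For every admissible schedule with*
$$N\le\frac{n^{5/2}}{ms\sigma L^{C}},$$
*we have $\mathcal E_{\sf sc}(A,x^\star)\le e^{-100L}$, and yet $\|\widehat X_N-x^\star\|>\frac12\|x^\star\|$ with probability at least $\frac12$. The estimate depends on $A$ and $x^\star$, but not on the noise or the schedule.*

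This signal satisfies (8) for constant $\varepsilon$, and Theorem 1 recovers it in $\widetilde O(\sqrt k\,n^{5/2}/(ms\sigma))$ steps. The two bounds therefore differ by $\widetilde O(\sqrt k)$, and they match for polylogarithmic sparsity. Theorem 3 concerns guarantees that tolerate score error in the sense of (7). It makes no claim about exact scores.

## 5 Proof outline

Fix $x^\star$ with $s+|S|+\|x^\star\|^2\le\bar k$, and fix a matrix in the event $\mathcal A$ of Appendix A.1. All levels lie in $[e^{-100L},e^{100L}]$, and all laws are conditional on $\zeta$.

**Negligible events.** Let $D$ be a large universal constant. The symbol $\varrho$ denotes any nonnegative function of $\zeta$ with $\mathbb E_\zeta\varrho\le e^{(C-cD)L}$, where $c,C$ do not depend on $D$. This class is closed under square roots and under sums of $e^{CL}$ terms. We use three abbreviations.

- An event is *negligible* if its probability is at most $\varrho$.
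- $F\prec a$ means that $|F|\le L^Ca$ outside a negligible event.
- $\nu\le_\varrho\nu'$ means that $(\nu-\nu')_+$ has mass at most $\varrho$.

The exponent in $L^C$ never depends on $D$ or $C_1$. We choose $D$ first, then $C_1$, and last the constant in (6). The last choice makes $n$, and hence $L$, larger than any constant fixed earlier. Put
$$\varkappa=\frac{v_t}{a_t},\qquad\alpha=\frac{(\eta\varepsilon)^{1/3}}{L^{C_1}}\le\frac{\sqrt\eta}{L^{C_1}},\qquad\lambda=\log\frac{t_j}{t_{j+1}}\le\frac{9L}N.$$

**Latent representation of the tilted target.** At level $t$, let
$$\Sigma=a_tI+tAA^\top,\quad G=A^\top\Sigma^{-1}A,\quad B=I+G,\quad Q=\frac t{a_t}A^\top A,\quad M=(I+Q)^{-1}=I-tG.$$
For $z\in\mathbb R^n$, let $E_t(z)=\frac12\|\Sigma^{-1/2}(y-Az)\|^2$ and $f=\sqrt t\,A^\top\Sigma^{-1}(y-Az)$, and define
$$X_t(z,\xi)=z+\sqrt t\,(f+M^{1/2}\xi).\tag{9}$$
Let $Z\sim\mathcal P_t\propto e^{-E_t}p_\star$ and $\xi\sim\mathcal N(0,I_n)$ be independent. Then $X_t(Z,\xi)\sim\Pi_t$, and the law of $Z$ given $X_t=x$ is $\mathcal D_t(x,\cdot)$ [LXC26, Appendices A.2 and C.2].

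We often use the variable $u=x/\sqrt t$. Let $\ell$ be the log density of one coordinate of $u$ under $p_t$, and let $\ell_l$ be its $l$-th derivative. The score of $\Pi_t$ in this variable is
$$b=\ell_1(u)+\phi,\qquad\phi=\sqrt t\,A^\top(y-Ax)/a_t=f-QM^{1/2}\xi.$$
With the exact score, a step of (3) adds $\gamma_tb$ and an independent $\mathcal N(0,2\gamma_tI)$ vector to $u$. We denote this kernel at level $t_j$ by $K_j$.

### 5.1 The annealed transfer inequality

**Proposition 1 (Annealed transfer).** *Let $\rho_N$ be the law of $\widehat X_N$. For every measurable set $\mathcal B$,*
$$\mathbb E_\zeta\rho_N(\mathcal B)\le C\big(\mathbb E_\zeta\Pi_\tau(\mathcal B)+\varepsilon+\mathcal E_{\sf sc}(A,x^\star)\big).$$
*Moreover, $\mathbb E_\zeta\mathsf{TV}(\rho_N,\Pi_\tau)\le C\big(\eta+\mathcal E_{\sf sc}(A,x^\star)\big)^{1/2}$.*

The proof follows a corrected family of targets, built from
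$$\chi_t=\frac{\gamma_t}4\|b\|^2+\frac{\gamma_t}2\sum_i\ell_2(u_i).\tag{10}$$
In the next three lemmas, $t=t_j$, $t'=t_{j+1}$ and $Z\sim\mathcal P_t$. Both $X_t$ and $X_{t'}$ are evaluated at the same pair $(Z,\xi)$. We write $F^\circ$ for $F$ minus its median.

**Lemma 1 (Fluctuations).**
$$\chi_t(X_t)^\circ\prec\alpha,\qquad\big(\chi_{t'}(X_{t'})-\chi_t(X_t)\big)^\circ\prec\lambda\alpha,\qquad\big(E_{t'}(Z)-E_t(Z)\big)^\circ\prec\lambda\sqrt{\bar k}\,\frac{tn}{mv_t}.$$

Let $\bar\chi_t$ be $\chi_t^\circ$ clipped at the threshold $\pm L^C\alpha$ given by the first bound. Define the *corrected target* $\mu_j\propto\Pi_{t_j}e^{\bar\chi_{t_j}}$. Then $|\log(d\mu_j/d\Pi_{t_j})|\le L^C\alpha$ everywhere, and the clipping acts only on a negligible set.

**Lemma 2 (Approximate invariance).** *There is a kernel $\widetilde K_j$, equal to $K_j$ followed by a diffeomorphism, such that $\Pi_t\widetilde K_j\le_\varrho C\Pi_t$ and*
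$$\mathsf{TV}(\mu_j\widetilde K_j,\mu_j)\le\frac\varepsilon N+\varrho,\qquad\int\mathsf H^2\big(\widetilde K_j(x,\cdot),K_j(x,\cdot)\big)\,\Pi_t(dx)\le\frac\eta N+\varrho.$$

To change level we use a kernel $\mathcal S_j$. Starting from $x$, it draws $z\sim\mathcal D_t(x,\cdot)$, solves $X_t(z,\xi)=x$ for $\xi$, and returns $X_{t'}(z,\xi)$.

**Lemma 3 (Change of level).** *With $\delta_j=L^C\lambda\big(\alpha+\sqrt{\bar k}\,tn/(mv_t)\big)$,*
$$\mu_j\mathcal S_j\le_\varrho e^{\delta_j}\mu_{j+1},\qquad\|X_{t'}-X_t\|^2\prec\lambda^2tn,\qquad\Pi_t\le_\varrho e^{\sqrt\eta}\,\Pi_{t'}.$$

The step sizes (5) make the contraction in one step offset the growth $\delta_j$. The chain with kernels $\widetilde K_j\mathcal S_j$ therefore keeps a bounded density with respect to $\mu_j$, which lets us compare it with the sampler. Appendix B proves the lemmas and the proposition. Appendix C proves Theorem 3.

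### 5.2 Proof of Theorem 1

Let $\mathcal B$ be the set of points violating the error bound in question. Since $\mathbb P(\mathcal A^c)\le\varepsilon$, by Proposition 1 it suffices to show $\mathbb E_\zeta\Pi_\tau(\mathcal B)\le C\varepsilon$ on $\mathcal A$. For (b), this is Fact 5 in Appendix A.1.

For (a), note that $\Sigma\preceq4\sigma^2I$ at level $\tau$, so $\min_iB_{ii}\ge1/(8\sigma^2)$. Lemma 4 in Appendix A.3 then gives $\|Z-x^\star\|^2\le CD^2\sigma^2\bar kL^2$ outside a negligible event. By (9), $\|X_\tau-Z\|^2\prec\tau n$, so outside a negligible event this term is at most $\sigma^2$. ∎

### 5.3 Proof of Theorem 2

Under the prior, $Y=|S|+\|x^\star\|^2$ satisfies $\mathbb Ee^{Y/4}\le(1+s/n)^n\le e^s$. Hence $s+Y\le\bar k$ with probability at least $1-\varepsilon$. For each such signal, $\mathbb P(\mathcal A^c)\le\varepsilon$. On the remaining event,
$$\mathsf{TV}\big(\rho_N\mathcal D_\tau,p_\star(\cdot\mid y)\big)\le\mathsf{TV}(\rho_N,\Pi_\tau)+\mathsf{TV}\big(\Pi_\tau\mathcal D_\tau,p_\star(\cdot\mid y)\big).$$
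By Proposition 1 and Jensen's inequality, the first term contributes at most $C(\varepsilon+\sqrt{\mathcal E_{\sf sc}})$. By Fact 5, the second contributes at most $\varepsilon$. ∎

## 6 Discussion

We have determined how the cost of this sampler depends on the dimension, the number of measurements and the noise level. Three questions remain.

- *Dependence on the sparsity.* We do not know whether the factor $\sqrt k$ between Theorems 1 and 3 is necessary. We have also not optimized the powers of $L$.
- *Stronger score guarantees.* The factor $\sqrt n$ in Theorem 3 arises because (7) controls the score only on typical points. Uniformly accurate scores may permit longer steps.
- *Other solvers.* The barrier between spike and slab comes from the targets (2). Guidance built on other targets may avoid it.

## Appendix A. Preliminaries

### A.1 Results of Lee, Xu and Chi

Apply [LXC26, Proposition 3] with accuracy $e^{-DL}$, which (6) permits. It gives an integer $q$ with
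$$s+|S|+\|x^\star\|^2\le q\le\min\{m,\,CD\bar kL\},$$
and a matrix event $\mathcal A$ of probability at least $1-e^{-DL}$. On this event, at every level and with $\beta=\min_iB_{ii}$,
$$\tfrac12\le\|A_i\|^2\le2,\quad\|A\|^2\le\tfrac{Cn}m\le2n,\quad B_{ii}\le2\beta,\quad\tfrac\beta2I\preceq B_{JJ}\preceq3\beta I\ \ \text{for }|J|\le2q.\tag{A.1}$$

The upper bounds on $\|A_i\|$ and $B_{ii}$ are not listed in their definition of the event, but their Appendix D proves them on the same event. There $\|A_i\|^2$ is shown to be close to one. For tight frames, $B$ is $I$ plus a multiple of $A^\top A$. For i.i.d. entries, each $B_{JJ}$ is within relative error $1/64$ of a multiple of $I$.

From (A.1) and $\operatorname{tr}(tG)\le m$ we get
$$Q_{ii}\le1,\qquad1+\|Q\|\le C\varkappa,\qquad1\le\beta\le3/\sigma^2,\qquad t\beta\le t+m/n.\tag{A.2}$$
The following facts hold on $\mathcal A$.

**Fact 1** [LXC26, Proposition 2]. The event $|\operatorname{supp}Z|>q$ is negligible. With $V_t=t+C(n/s)\sqrt{v_t}$, every bounded smooth $g$ with bounded gradient satisfies
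$$\operatorname{Var}_{\Pi_t}g\le V_t\,\Pi_t\|\nabla_xg\|^2+\varrho\|g\|_\infty^2.$$

**Fact 2** [LXC26, proof of Proposition 2, Step 4]. Put $\mathsf z=\sigma A^\top\Sigma^{-1}\zeta$ and
$$\mathcal U(z)=\tfrac12(z-x^\star)^\top G(z-x^\star)-\mathsf z^\top(z-x^\star).$$
Then $\mathcal P_t\propto e^{-\mathcal U}p_\star$ and $\operatorname{Cov}\mathsf z\preceq G$. Also $\mathbb E_\zeta e^{-\mathcal U(z)}\le1$ for each $z$, and $\int e^{-\mathcal U}dp_\star\ge e^{-Cq}$ for each $\zeta$.

**Fact 3** [LXC26, proofs of Lemmas 6 and 10 and Proposition 2, building on BB19]. Let $Z,Z'$ be independent with law $\mathcal P_t$, and condition on $\operatorname{supp}Z\cup\operatorname{supp}Z'=J$, where $|J|\le2q$. There is an auxiliary random vector $\Xi$ with these properties.

- Every bounded $F(Z,Z')$ satisfies $\operatorname{Var}F\le4\,\mathbb E\operatorname{Var}(F\mid\Xi)$.
- Given $\Xi$, the pairs $(Z_i,Z_i')$, $i\in J$, are independent.
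- Given $\Xi$, each pair is a mixture of some $\mathcal N(\theta/B_0,I_2/B_0)$, with $\beta\le B_0\le3\beta$, and its projections on the two axes. The projection that sets entry $l$ to zero has weight at most $n\sqrt{B_0}\,e^{-\theta_l^2/2B_0}$.

In particular, redrawing a pair given $\Xi$ moves each entry by at most $L/\sqrt\beta$, outside a negligible event.

**Fact 4** [LXC26, Lemma 8]. Let $0<\theta\le1$ and $\Phi(x)=x+\theta x^2$. For probabilities $\nu,\nu'$ and $0\le g\le1$,
$$\Phi(\nu'g)\le\nu\Phi(g)+\tfrac{21}\theta\mathsf H^2(\nu,\nu').$$

**Fact 5** [LXC26, Lemmas 12, 2 and 3].

- $\mathbb E_\zeta\mathsf H^2(\Pi_T,\mu_{\sf init})\le\tau$.
- Under (8) and $\tau\le c\min\{\sigma^2/n,\varepsilon\}$, the set $\mathcal B$ violating Theorem 1(b) satisfies $\mathbb E_\zeta\Pi_\tau(\mathcal B)\le C\varepsilon$.
- For a signal drawn from the prior, $\mathbb E\big[\mathbf 1\{\|A\|^2\le2n\}\,\mathsf{TV}(\Pi_\tau\mathcal D_\tau,p_\star(\cdot\mid y))\big]\le4n^2\tau\sigma^{-2}(1+s\sigma^{-2})$.

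### A.2 The scalar potential

Put $\bar t=t/(1+t)$ and $r=\frac s{n-s}\sqrt{\bar t}\in[e^{-CL},1]$. Up to an additive constant,
$$\ell(u)=-\tfrac12\bar tu^2+\psi(u),\qquad\psi(u)=\log\big(1+r^{-1}e^{-u^2/2(1+t)}\big).$$
The function $\varsigma=e^{-\psi}$ is the probability that $Z_i\ne0$ given $u_i$. It satisfies $\varsigma(u)\le re^{u^2/2}$ and $\ell_1(u)=-u+u\varsigma(u)/(1+t)$. Define
$$\pi(u)=\varsigma(u)(1-\varsigma(u))+e^{-L^2/4},\qquad\Theta=\sum_i\pi(u_i).$$
Thus $\Theta$ counts the coordinates lying between spike and slab. We claim that
$$|\psi^{(l)}|+|u\psi^{(l)}|+|t\partial_t\psi^{(l)}|\le L^C\ \ (1\le l\le8),\qquad|\ell_l(u+\Delta)|\le L^Ce^{L|\Delta|}\pi(u)\ \ (3\le l\le8).\tag{A.3}$$

To see this, put $\mathsf y=u/\sqrt{1+t}$. Then $\partial_{\mathsf y}\psi=-\mathsf y(1-\varsigma)$ and $\partial_{\mathsf y}\varsigma=\mathsf y\varsigma(1-\varsigma)$, while $|t\partial_t\varsigma|\le(1+\mathsf y^2)\varsigma(1-\varsigma)$. So each function in the first bound is at most $1-\varsigma$ times a polynomial in $|\mathsf y|$. For $l\ge3$, $|\ell_l|$ is at most $\varsigma(1-\varsigma)$ times such a polynomial. When $|\mathsf y|>L$, these products are below $e^{-L^2/4}$, because $1-\varsigma\le r^{-1}e^{-\mathsf y^2/2}$. This gives the first bound, together with $|\ell_l|\le L^C\pi$ and $|\pi'|\le L\pi$. The second bound follows.

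### A.3 Typical values

Let $\Theta_t=s\sqrt t$ if $t\le L^{-2}$ and $m\le n/L^2$, and let $\Theta_t=\bar k$ otherwise.

**Lemma 4.** *Let $Z\sim\mathcal P_t$ and $X=X_t(Z,\xi)$. Outside a negligible event:*

1. *$\beta\|Z-x^\star\|^2\le CDqL$. Also $\|Z\|^2\prec\bar k$, and $E_t(Z)$, $\|f\|^2$ and $\|y-AX\|^2/a_t$ are all $\prec m$.*
2. *$\|f-\sqrt tZ\|_\infty^2\le CDLt\beta$.*
3. *$\|b\|_\infty\le L$ and $\|Qb\|_\infty\prec\varkappa$.*

*In addition, $\Pi_t\Theta\le L^C\Theta_t+\varrho$.*

*Proof. Item 1.* Outside a negligible event, $\|\mathsf z\|_\infty^2\le4DL\beta$. If $|\operatorname{supp}z|\le q$ and $d=z-x^\star$, then (A.1) gives
$$\mathcal U(z)+\tfrac14\|z\|^2\ge\tfrac18d^\top Bd-q-\sqrt{8DL\beta q}\,\|d\|\ge\tfrac1{32}\beta\|d\|^2-CDqL.$$
We have $\int e^{\|z\|^2/4}dp_\star\le e^s$. By Fact 2, the $\mathcal P_t$-integral of $e^{\beta\|d\|^2/32}$ over these $z$ is at most $e^{CDqL}$. Markov's inequality and Fact 1 give the first claim, and the bound on $\|Z\|$ follows. The remaining bounds follow from $E_t(Z)\le3\beta\|d\|^2+\|\zeta\|^2$, from $\|f\|^2\le2E_t(Z)$, and from
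$$y-AX=a_t\Sigma^{-1}(y-AZ)-\sqrt tAM^{1/2}\xi.$$

*Item 2.* Condition on all coordinates of $Z$ except $Z_i$, and let $c_i=A_i^\top\Sigma^{-1}(y-\sum_{l\ne i}A_lZ_l)$. Then $Z_i$ is either zero or $\mathcal N(c_i/B_{ii},1/B_{ii})$. The odds of the second case are $\frac s{n-s}B_{ii}^{-1/2}e^{c_i^2/2B_{ii}}$. In either case, $|c_i-B_{ii}Z_i|^2\le CDLB_{ii}$ outside a negligible event. Finally, $c_i-B_{ii}Z_i=f_i/\sqrt t-Z_i$.

*Item 3.* By (9), $b=\mathbb E[-M^{-1/2}\xi\mid X]$. Conditional Jensen's inequality shows that $a^\top b$ is sub-Gaussian with variance proxy $a^\top(I+Q)a$. Take $a=e_i$ and $a=Qe_i$, and use (A.2).

*The bound on $\Theta$.* We always have $\Pi_t\sum_i\varsigma(u_i)=\mathbb E|\operatorname{supp}Z|\le q+\varrho$. Now suppose $t\le L^{-2}$ and $m\le n/L^2$. Write
$$\mathbb E\,\varsigma(u_i)(1-\varsigma(u_i))=\mathbb E[\varsigma(u_i);Z_i=0].$$
Given $Z$ with $Z_i=0$, we have $u_i\sim\mathcal N(f_i,M_{ii})$ with $M_{ii}\le1$. By item 2 and (A.2), we may assume $|f_i|\le C\sqrt{D/L}$. With $x_0=\sqrt{2\log(1/r)}\le C\sqrt L$,
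$$\mathbb E[\varsigma(u_i)\mid Z]\le e^{-x_0^2/2}+\int_{-x_0}^{x_0}re^{(|x|+|f_i|)^2/2-x^2/2}\,dx\le L^Cr.$$
Sum over $i$ and use $nr\le2s\sqrt t$. ∎

### A.4 Parameter inequalities

The choices (4) and (5) give $N\le e^{4L}$ and
$$\gamma_t\varkappa\le\gamma_t\sqrt{n\varkappa}\le2\alpha,\qquad N\gamma_t^4\varkappa\,\Theta_t\le L^{C-2C_1}\varepsilon.\tag{A.4}$$
Since $\gamma_t\le\alpha\mathcal T_t/N_0$ and $N\gamma_t=L^{C_1}\mathcal T_t/\eta$, it suffices to check
$$\mathcal T_t\sqrt{n\varkappa}\le2N_0,\qquad\mathcal T_t^4\varkappa\,\Theta_t\le L^CN_0^3.$$

Write $\mathcal T_t=n+\mathcal T'$, and note that $1\le\varkappa\le2n/m$ and $\Theta_t\le\bar k\le m$. The summand $n$ contributes at most $2n^2/\sqrt m$ to the first expression and $Cn^5$ to the second. The third term of $N_0$ covers both. Next, $\mathcal T'\sqrt{n\varkappa}=\sqrt{\bar k}\,n^{5/2}/(ms\sqrt{a_t})$ is at most the first term of $N_0$.

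If $\Theta_t=s\sqrt t$, then $\mathcal T'\Theta_t\le n^{3/2}$, because $t/v_t\le m/n$. Hence $\mathcal T'^4\varkappa\Theta_t\le(\mathcal T'\sqrt{n\varkappa})^3\le N_0^3$. Otherwise $v_t\ge\bar\sigma^2n/(mL^2)$, and
$$\mathcal T'^4\varkappa\,\bar k\le\frac{2L^4\bar k^3n^7}{m^3(s\bar\sigma)^4}.$$
The second term of $N_0$ covers this case.

## Appendix B. The annealed transfer inequality

### B.1 Proof of Lemma 1

**Step 1: a concentration inequality.** For a function $F(z,\xi)$, define the seminorm $\mathsf DF$ by
$$(\mathsf DF)^2=\max_{|J|\le2q}\sum_{i\in J}\sup_{|\delta|\le L}\Big|F\Big(z+\frac{\delta e_i}{\sqrt\beta},\xi\Big)-F(z,\xi)\Big|^2+\sum_{i=1}^n\sup_{|\delta|\le L}|F(z,\xi+\delta e_i)-F(z,\xi)|^2.$$
We claim that, for deterministic $a$,
$$\mathsf DF(Z,\xi)\prec a\quad\Longrightarrow\quad F(Z,\xi)^\circ\prec a.\tag{B.1}$$
The argument is the exponential moment method of [AS94], applied to Fact 3.

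Rescale so that $\mathsf DF\le1/20$ outside a negligible event. Take an independent copy $(Z',\xi')$. Let $H$ be $F(Z,\xi)-F(Z',\xi')$ clipped to $[-R,R]$, where $R=c_0DL$ and $c_0$ is small. Condition on the union $J$ of the two supports, with $|J|\le2q$.

Fact 3 remains valid after adjoining the independent variables $\xi,\xi'$. Given $\Xi$, apply the Efron–Stein inequality to the pairs $(Z_i,Z_i')$ and the coordinates of $\xi$ and $\xi'$. If $H^{(l)}$ is $H$ with the $l$-th of these variables redrawn, then
$$\operatorname{Var}e^H\le4\sum_l\mathbb E(e^H-e^{H^{(l)}})_+^2\le4\,\mathbb E\Big[e^{2H}\sum_l(H-H^{(l)})^2\Big].$$
The inner sum is at most $1/100$ outside a negligible event, and at most $CnR^2$ always.

The two copies are exchangeable given $J$, so $e^H$ has median one. A mean is within one standard deviation of a median, which gives $\mathbb Ee^{2H}\le2+3\operatorname{Var}e^H$. Now average over $J$ and $\zeta$. For small $c_0$, the negligible events, including $|J|>2q$, contribute at most $1/10$. Thus $\mathbb Ee^{2H}\le3$, and the event $|H|=R$ is negligible. The symmetrization inequality $\mathbb P(|F^\circ|\ge R)\le2\,\mathbb P(|H|=R)$ proves (B.1).

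**Step 2: the energy increment.** We have $E_{t'}(z)-E_t(z)=\frac12(y-Az)^\top\Omega(y-Az)$, where $\Omega=\Sigma_{t'}^{-1}-\Sigma_t^{-1}$. Diagonalizing $AA^\top$ gives
$$0\preceq\Omega\preceq\epsilon\,\Sigma_t^{-1},\qquad\epsilon=C\lambda\frac{tn}{mv_t}.$$
Changing $z$ by $\delta e_i/\sqrt\beta$ changes the increment by
$$-\frac\delta{\sqrt\beta}A_i^\top\Omega\big(A(x^\star-z)+\sigma\zeta\big)+\frac{\delta^2}{2\beta}A_i^\top\Omega A_i.$$
The last term is at most $L^2\epsilon$. The Gaussian variable $\sigma A_i^\top\Omega\zeta$ has variance at most $2\epsilon^2\beta$. By (A.1) and Lemma 4, uniformly over $|J|\le2q$,
$$\|A_J^\top\Omega A(x^\star-Z)\|\le3\epsilon\beta\|Z-x^\star\|\prec\epsilon\sqrt{\beta q}.$$
So $\mathsf D(E_{t'}-E_t)\prec\epsilon\sqrt{\bar k}$, and (B.1) gives the third claim.

**Step 3: the form of $\chi$ and of its derivative.** Call a vector *affine* if it equals $c'z+R_1f+R_2\xi$, where $|c'|\le C$ and $R_1,R_2$ are functions of $Q$ with $\|R_1\|\le C$ and $R_2^2\preceq C(I+Q)$. We have $\xi^\top(I+Q)\xi\prec n$. Together with Lemma 4, this shows that all affine vectors have norm $\prec\sqrt n$, on a single event. The vectors
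$$\mathsf w=u-z/\sqrt t=f+M^{1/2}\xi,\qquad\mathsf v=b-\psi'(u)=\phi-\bar tu$$
are affine, and $\|\mathsf v\|_\infty\prec1$.

Let a dot denote $t\frac d{dt}$ at fixed $(z,\xi)$. Then
$$\dot Q=\frac{\sigma^2}{a_t}Q,\qquad\dot f=\Big(\frac12I-\Big(\frac{2t}{a_t}I+Q\Big)M\Big)f,\qquad\dot u=-\frac u2+\frac{\mathsf w}2+\dot{\mathsf w},\qquad|\dot\gamma_t|\le\gamma_t.$$
In particular, $\dot{\mathsf w}$ and $\dot{\mathsf v}$ are affine. Substitute $b=\psi'(u)+\mathsf v$ in (10) and differentiate. Both $\chi_t/\gamma_t$ and $\dot\chi_t/\gamma_t$ become sums of a bounded number of terms of the form
$$F=\sum_{l=1}^n\Lambda(u_l)\,\mathsf v_l^{\,\epsilon_1}\mathsf a_l^{\,\epsilon_2},\qquad\epsilon_1,\epsilon_2\in\{0,1\}.$$
Here $\mathsf a$ is affine, and by (A.3) the function $\Lambda$ and its first two derivatives are bounded by $L^C$.

**Step 4: the bound $\mathsf DF\prec\sqrt{n\varkappa}$.** Under the $i$-th perturbation in the definition of $\mathsf D$, an affine vector moves by $\delta$ times the $i$-th column of a matrix $\mathsf M$.

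- For perturbations of $z$, $\|\mathsf M\|\le C$, because $\frac t\beta\|(G^2)_{JJ}\|\le\frac1\beta\|G_{JJ}\|\le3$.
- For perturbations of $\xi$, $\mathsf M=R_2$. By (A.2), its norm is at most $C\sqrt\varkappa$, and its rows and columns have norm at most $C$.

The vector $u$ moves with $\mathsf w$, except that a perturbation of $z_i$ adds a further shift to $u_i$ alone.

Regard the $l$-th summand of $F$ as a function of $(u_l,\mathsf v_l,\mathsf a_l)$. Throughout these moves, it and its partial derivatives of order at most two are bounded by $H_l=L^C(1+|\mathsf a_l|)$, and $\|H\|\prec\sqrt n$. The further shift of $u_i$ changes $F$ by at most $2H_i$. For the rest of the move, use Taylor's formula. As vectors indexed by $i$, the linear terms have norm at most $L\|\mathsf M\|\|H\|$. The remainders are bounded by sums of terms $CL^2\sum_lH_l\mathsf M_{li}^2$. The matrix $(\mathsf M_{li}^2)$ has bounded row and column sums, and hence bounded norm. Therefore $\mathsf DF\prec\sqrt{n\varkappa}$.

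By (A.4), $\mathsf D\chi_t\prec\alpha$ and $\mathsf D\dot\chi_t\prec\alpha$. The same estimates hold, on the same event, at every level in $[t',t]$. Indeed, across this interval $G$, $Q$ and $\|f\|$ change by at most a factor of two, and $\mathsf v$ changes by $\prec\lambda\sqrt n\le1$. Integrating in $\log t$ gives $\mathsf D(\chi_{t'}-\chi_t)\prec\lambda\alpha$. Now (B.1) proves the first two claims. ∎

### B.2 Proof of Lemma 2

We work in the variable $u$, drop the level from the notation, and identify measures with their densities. Put $\widehat\Pi=\Pi e^\chi$. Let $\mathcal G$ be the set on which $\|b\|_\infty\le L$, $\|Qb\|_\infty\le L^C\varkappa$, and the clipping of $\chi$ is inactive. Its complement is negligible. Since $\nabla b=\operatorname{diag}(\ell_2)-Q$,
$$\nabla\chi=\tfrac\gamma2\big((\nabla b)b+\ell_3\big),\qquad\nabla^2\chi=\tfrac\gamma2\big((\nabla b)^2+\operatorname{diag}(b\ell_3+\ell_4)\big).\tag{B.2}$$
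In particular, $\|\nabla\chi\|_\infty\le L^C\gamma\varkappa$ on $\mathcal G$.

**Step 1: the defect in detailed balance.** Write $\Delta=u'-u$. Expanding the Gaussian density of $K$ gives
$$\widehat\Pi(u)K(u,u')\propto\Pi(u)\exp\Big(-\frac{\|\Delta\|^2}{4\gamma}+\frac12\Delta^\top b(u)+\frac\gamma2\sum_i\ell_2(u_i)\Big).$$
The trapezoid rule is exact for linear functions. The likelihood therefore cancels when we exchange $u$ and $u'$ and take the ratio:
$$\widehat\Pi(u')K(u',u)=\widehat\Pi(u)K(u,u')\,e^{\sum_i\mathsf e_i},\tag{B.3}$$
$$\mathsf e_i=\ell(u_i')-\ell(u_i)-\tfrac{\Delta_i}2\big(\ell_1(u_i)+\ell_1(u_i')\big)+\tfrac\gamma2\big(\ell_2(u_i')-\ell_2(u_i)\big).$$
Under $K(u,\cdot)$, the increments $\Delta_i=\gamma b_i+\sqrt{2\gamma}\,\xi_i$ are independent. Integrating (B.3) over $u'$ gives the exact formula
$$\widehat\Pi K(u)=\widehat\Pi(u)\prod_i\mathbb Ee^{\mathsf e_i}.$$

Fix $u\in\mathcal G$ and a coordinate, and omit its index. By (A.3), $|\mathsf e|\le L^C|\Delta|$ and
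$$\mathsf e=-\frac{\ell_3\Delta^3}{12}-\frac{\ell_4\Delta^4}{24}-\frac{\ell_5\Delta^5}{80}-\frac{\ell_6\Delta^6}{360}-\frac{\ell_7\Delta^7}{2016}+\frac\gamma2\sum_{l=1}^5\frac{\ell_{l+2}\Delta^l}{l!}+O\big(L^C\pi e^{L|\Delta|}(\Delta^8+\gamma\Delta^6)\big).$$
Up to $O(L^C\gamma^4)$, the first seven moments of $\Delta$ are
$$\gamma b,\quad2\gamma+\gamma^2b^2,\quad6\gamma^2b+\gamma^3b^3,\quad12\gamma^2+12\gamma^3b^2,\quad60\gamma^3b,\quad120\gamma^3,\quad0.$$
The terms of order $\gamma^2$ cancel, which leaves
$$\mathbb E\mathsf e=-\tfrac{\gamma^3}{12}\big(b^3\ell_3+3b^2\ell_4+3b\ell_5+\ell_6\big)+O(L^C\gamma^4\pi).$$
The leading term of $\mathsf e$ is $-\frac1{12}(2\gamma)^{3/2}\ell_3(\xi^3-3\xi)$. The next term, of order $\gamma^2$, is even in $\xi$ and so orthogonal to it. Hence $\mathbb E\mathsf e^2=\frac13\gamma^3\ell_3^2+O(L^C\gamma^4\pi)$. Also $\mathbb E|\mathsf e|^3e^{2|\mathsf e|}\le L^C\gamma^4\pi$.

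It follows that, on $\mathcal G$, $\prod_i\mathbb Ee^{2\mathsf e_i}\le\exp(L^C\gamma^3n)\le4$ and
$$\log\frac{\widehat\Pi K}{\widehat\Pi}=\gamma^3\sum_iR_i+O(L^C\gamma^4\Theta),\qquad R_i=-\frac{b_i^3\ell_3+3b_i^2\ell_4+3b_i\ell_5+\ell_6}{12}+\frac{\ell_3^2}6,\tag{B.4}$$
with the derivatives of $\ell$ evaluated at $u_i$.

**Step 2: the correcting map.** The point is that $\Pi\sum_iR_i$ is a divergence. Define
$$w_i=-\tfrac1{12}\big(\ell_5+2\bar b_i\ell_4+\bar b_i^2\ell_3\big)+\tfrac16(\ell_2-Q_{ii})\ell_3,\qquad W(u)=u+\gamma^3w(u).$$
Here $\bar b_i$ is a smooth $1$-Lipschitz truncation of $b_i$, bounded by $3L$ and equal to $b_i$ when $|b_i|\le2L$.

Write $b_i'=\partial_ib_i=\ell_2-Q_{ii}$, so that $\partial_ib_i'=\ell_3$. On $\mathcal G$,
$$(\partial_i+b_i)(\ell_5+2b_i\ell_4+b_i^2\ell_3)=\ell_6+3b_i\ell_5+3b_i^2\ell_4+b_i^3\ell_3+2b_i'(\ell_4+b_i\ell_3),$$
$$(\partial_i+b_i)(b_i'\ell_3)=\ell_3^2+b_i'(\ell_4+b_i\ell_3).$$
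Therefore $(\partial_i+b_i)w_i=R_i$.

Everywhere, $|w_i|\le L^C\pi(u_i)$. Also $\nabla w=D_1+D_2Q$, where $D_1,D_2$ are diagonal with entries at most $L^C\pi(u_i)$ in absolute value. Thus
$$\|w\|_1+\|w\|^2+|\operatorname{div}w|\le L^C\Theta,\qquad\|\nabla w\|_{\rm F}^2\le L^C\varkappa\Theta,\qquad\gamma^3\|\nabla w\|\le\tfrac12.\tag{B.5}$$
So $W$ is a diffeomorphism, and $|\log\det\nabla W-\gamma^3\operatorname{div}w|\le\gamma^6\|\nabla w\|_{\rm F}^2$. Let $\widetilde K$ be $K$ followed by $W$.

For $u\in\mathcal G$, (B.2) gives $\|\nabla^2\log\widehat\Pi\|\le L^C\varkappa$ on the segment from $u$ to $W(u)$. Taylor's formula yields
$$\log\frac{\widehat\Pi(W(u))\det\nabla W(u)}{\widehat\Pi(u)}=\gamma^3\big(w^\top b+\operatorname{div}w+w^\top\nabla\chi\big)+O(L^C\gamma^6\varkappa\Theta)=\gamma^3\sum_iR_i+O(L^C\gamma^4\varkappa\Theta).\tag{B.6}$$

**Step 3: domination.** Let $u\sim\Pi$ and $u'\sim K(u,\cdot)$. Then $\|\Delta\|_\infty\prec\sqrt\gamma$ and $\|Q\Delta\|_\infty\prec\sqrt{\gamma\varkappa}$. In particular, $\|b\|_\infty\prec1$ along the step. By (B.2) and (A.4),
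$$\chi(u')-\chi(u)=\gamma\,b^\top\nabla\chi+\sqrt{2\gamma}\,\xi^\top\nabla\chi+O(L^C\gamma^2n\varkappa)\prec\gamma^2n\varkappa+\gamma^{3/2}\varkappa\sqrt n\prec\alpha.$$
The leading terms of the $\mathsf e_i$ are independent and symmetric, so $\sum_i\mathsf e_i\prec\gamma^{3/2}\sqrt n+\gamma^2n\prec\alpha$. By (B.3), outside a negligible set of pairs,
$$\Pi(u)K(u,u')\le2\,\Pi(u')K(u',u).$$
Integrating over $u$ gives $\Pi K\le_\varrho2\Pi$.

By (B.5), $W$ and $W^{-1}$ move points by at most $L^C\gamma^3\sqrt n$, and their Jacobians lie in $[\frac12,2]$. Such a move from a point of $\mathcal G$ changes $\log\Pi$ by at most one. So the images of $\Pi$ under $W$ and under $W^{-1}$ are both $\le_\varrho C\Pi$. In particular, $\Pi\widetilde K\le_\varrho C\Pi$.

**Step 4: total variation.** A change of variables gives
$$\mathsf{TV}(\mu\widetilde K,\mu)=\int\big(\mu(W(u))\det\nabla W(u)-\mu K(u)\big)_+\,du.$$
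By Step 3, the points with $u\notin\mathcal G$ or $W(u)\notin\mathcal G$ contribute $\varrho$. Multiply $\widehat\Pi$ by a constant so that it equals $\mu$ on $\mathcal G$. At all other points, (B.4) and (B.6) give
$$\mu(W(u))\det\nabla W(u)\le\widehat\Pi K(u)+L^C\gamma^4\varkappa\,\Theta\,\mu(u).$$
By (B.3) and Cauchy–Schwarz,
$$\widehat\Pi K(u)-\mu K(u)\le\mu(u)\,\mathbb E\big[e^{\sum_i\mathsf e_i};\,u'\notin\mathcal G\big]\le2\mu(u)K(u,\mathcal G^c)^{1/2}.$$
The right side integrates to $\varrho$ by Step 3. Lemma 4 and (A.4) now give
$$\mathsf{TV}(\mu\widetilde K,\mu)\le L^C\gamma^4\varkappa\Theta_t+\varrho\le\varepsilon/N+\varrho.$$

**Step 5: Hellinger distance.** A change of variables and Gaussian integration by parts give
$$\mathsf{KL}\big(\widetilde K(u,\cdot)\,\|\,K(u,\cdot)\big)=K\Big[\tfrac14\gamma^5\|w\|^2+\gamma^3\operatorname{div}w-\log\det\nabla W\Big](u)\le L^C\gamma^5\,K\Theta(u).$$
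Use $\mathsf H^2\le\mathsf{KL}$ and $\Pi K\le_\varrho2\Pi$. The average over $u\sim\Pi$ is at most $\gamma\varepsilon/N+\varrho$, which is at most $\eta/N+\varrho$. ∎

### B.3 Proof of Lemma 3

Put $I=E_{t'}-E_t$. Then $0\le I\le2\lambda E_t\prec\lambda m$, so $I\le\frac12$ outside a negligible event. Since $\mathcal P_{t'}\propto e^{-I}\mathcal P_t$, the two latent laws have the same negligible events.

Let $\widetilde\mu_t$ be the law of $(z,\xi)$ proportional to $e^{\bar\chi_t(X_t(z,\xi))}\,\mathcal P_t\otimes\mathcal N(0,I)$. The map $X_{t'}$ sends $\widetilde\mu_t$ to $\mu_j\mathcal S_j$, and it sends $\widetilde\mu_{t'}$ to $\mu_{j+1}$. Up to an additive constant,
$$\log\frac{d\widetilde\mu_t}{d\widetilde\mu_{t'}}=I+\bar\chi_t(X_t)-\bar\chi_{t'}(X_{t'}).$$
By Lemma 1, this function has oscillation at most $\delta_j$ on a set $\mathcal H$ whose complement is negligible under both laws. The density ratio has mean one, so on $\mathcal H$ it is at most $e^{\delta_j}/\widetilde\mu_{t'}(\mathcal H)$. Hence $\widetilde\mu_t\le_\varrho e^{\delta_j}\widetilde\mu_{t'}$, which proves the first claim.

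The second claim follows from $\dot X_t=\sqrt t\,(\mathsf w/2+\dot{\mathsf w})$ and Step 3 of Appendix B.1.

For the third, the joint law of $(Z,X)$ at level $t$ is proportional to
$$\exp\Big(-\frac{\|x-z\|^2}{2t}-\frac{\|y-Ax\|^2}{2a_t}\Big)\,p_\star(dz)\,dx.$$
This expression increases with $t$, and so does its normalizing constant. The log ratio of the laws at $t$ and $t'$ is therefore at most $\lambda(\|\mathsf w\|^2+\|y-AX\|^2/a_t)\prec\lambda n$. Finally, $L^C\lambda n\le\sqrt\eta$ by (4). ∎

### B.4 Proof of Proposition 1

Consider the auxiliary chain
$$Y_0=U_0\sim\mu_{\sf init},\qquad Y_{j+1}\sim\widetilde K_j(U_j,\cdot),\qquad U_{j+1}\sim\mathcal S_j(Y_{j+1},\cdot),$$
and write $P_j=\widetilde K_j\mathcal S_j$. Let $e_j$ be the mass of $(\mu_jP_j-e^{\delta_j}\mu_{j+1})_+$. Lemmas 2 and 3 give $\sum_je_j\le\varepsilon+\varrho$.

**Step 1: variance removed in one step.** Let $U\sim\mu_j$ and $U'\sim P_j(U,\cdot)$. For bounded $g$, put $\bar g(U')=\mathbb E[g(U)\mid U']$ and
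$$\mathcal V=\mathbb E\big(g(U)-\bar g(U')\big)^2=\mu_j(g-P_j\bar g)^2+\mu_j\operatorname{Var}^{P_j}\bar g.$$
The kernel $P_j$ begins with a Gaussian step of variance $2h_j$. By (A.4), the mean of that step is a $2$-Lipschitz function of the starting point. Differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$\|\nabla_xP_j\bar g\|^2\le\frac2{h_j}\operatorname{Var}^{P_j}\bar g.$$
Apply Fact 1 to $P_j\bar g$, and use $\frac12\le d\mu_j/d\Pi_{t_j}\le2$. This yields
$$\mathcal V\ge\mathsf c_j\big(\operatorname{Var}_{\mu_j}g-\varrho\|g\|_\infty^2\big),\qquad\mathsf c_j=c\,h_j/V_{t_j}\le1.\tag{B.7}$$
After discarding a negligible set of $\zeta$, we may assume that $\varrho\le e^{-20L}$ in (B.7) for all $j$.

Put $p=10L/\sqrt\eta$. The definitions give $\sqrt{\bar k}\,\frac{tn}{mv_t}\cdot\frac{V_t}t\le C\mathcal T_t$. By (5), for large $C_1$,
$$\delta_j\le L^{C-C_1}\Big(\frac{\eta h_j}{V_{t_j}}+\frac{\sqrt\eta}N\Big)\le\frac{\mathsf c_j}{2p^2}+\frac1{pN}.\tag{B.8}$$

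**Step 2: a density bound after killing.** We construct measures $\nu_j=d_j\mu_j$ such that $\nu_0\le\mu_{\sf init}$, $\nu_{j+1}\le\nu_jP_j$ and $d_j\le e^{\sqrt\eta}$. Start from $\nu_0=\min\{\mu_{\sf init},\Pi_T\}$, for which $d_0\le e^{L^C\alpha}\le e^{1/p}$.

Given $d_j$, let $\bar d(U')=\mathbb E[d_j(U)\mid U']$ and $\mathsf r=d(\mu_jP_j)/d\mu_{j+1}$. Then $\nu_jP_j$ has density $\bar d\,\mathsf r$ with respect to $\mu_{j+1}$. Set
$$\widetilde d=\bar d\,\min\{\mathsf r,e^{\delta_j}\},\qquad d_{j+1}=\min\{\widetilde d,e^{\sqrt\eta}\}.$$
Let $F_j=\mu_jd_j^p$ and $g=d_j^{p/2}$, so that $\|g\|_\infty^2\le e^{10L}$. Jensen's inequality gives $\bar d^{\,p/2}\le\bar g$. Hence
$$F_{j+1}\le\mu_{j+1}\widetilde d^{\,p}\le e^{p\delta_j}\,\mathbb E\bar g(U')^2=e^{p\delta_j}(F_j-\mathcal V).$$

Since $\mu_jd_j\le1$, Hölder's inequality gives $(\mu_jg)^2\le F_j^{1-1/(p-1)}$. If $F_j\ge e$, it follows that $\operatorname{Var}_{\mu_j}g\ge F_j/p$, and (B.7) gives $\mathcal V\ge\mathsf c_jF_j/(2p)$. By (B.8), we then have $\mu_{j+1}\widetilde d^{\,p}\le e^{1/N}F_j$. If $F_j<e$, then (B.8) gives $\mu_{j+1}\widetilde d^{\,p}\le e^2$. By induction, $\mu_{j+1}\widetilde d^{\,p}\le e^3$ for all $j$.

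The two minima remove mass at most $e^{\sqrt\eta}e_j$ and $e^3e^{-(p-1)\sqrt\eta}\le e^{4-10L}$, respectively. We can therefore kill the auxiliary chain so that $U_j$ has law $\nu_j$ on the survival event $\mathcal E_j$: on arrival at $U_{j+1}$, it survives with probability $d\nu_{j+1}/d(\nu_jP_j)$. The total killing probability is at most
$$\mathsf{TV}(\mu_{\sf init},\Pi_T)+C\varepsilon+\varrho.$$

**Step 3: comparison with the sampler.** Let $\widehat K_j$ be the kernel of (3), and let $\Delta_j=\widehat s_{t_j}-\nabla\log p_{t_j}$. Put $\mathsf h_j=\mathsf H^2(\widetilde K_j(U_j,\cdot),\widehat K_j(Y_j,\cdot))$, so that $\mathsf h_j\le2$. The triangle inequality and the formula for Gaussians with equal covariance give
$$\mathsf h_j\le3\,\mathsf H^2\big(\widetilde K_j(U_j,\cdot),K_j(U_j,\cdot)\big)+\frac{C\|U_j-Y_j\|^2}{h_j}+Ch_j\|\Delta_j(Y_j)\|^2.$$
On $\mathcal E_j$, the law of $U_j$ is at most $C\Pi_{t_j}$. For $j\ge1$, Lemmas 2 and 3 bound the law of $Y_j$ on $\mathcal E_j$ by
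$$\nu_{j-1}\widetilde K_{j-1}\le_\varrho C\Pi_{t_{j-1}}\le_\varrho C\Pi_{t_j}.$$
By Lemma 3 and $\mathcal T_t\ge n$, the middle term contributes $L^C\lambda^2n/\gamma_{t_j}\le\eta/N$. Using Lemma 2 for the first term, we get
$$\sum_{j<N}\mathbb E[\mathsf h_j;\mathcal E_j]\le C(\eta+\mathsf S)+\varrho,\qquad\mathsf S=\sum_{j<N}h_j\Pi_{t_j}\|\Delta_j\|^2.$$

**Step 4: finish up.** Let $g_N=\mathbf 1_{\mathcal B}$ and $g_j=\widehat K_jg_{j+1}$, so that $\rho_N(\mathcal B)\le\mathbb E\Phi(g_0(Y_0))$. Fact 4 gives
$$\mathbb E[\Phi(g_j(Y_j));\mathcal E_j]\le\mathbb E[\Phi(g_{j+1}(Y_{j+1}));\mathcal E_j]+\tfrac{21}\theta\,\mathbb E[\mathsf h_j;\mathcal E_j].$$
We telescope, bounding $\Phi$ by $2$ on the killed mass. On $\mathcal E_{N-1}$, the law of $Y_N$ is at most $e^{\sqrt\eta}\mu_{N-1}\widetilde K_{N-1}$. By Lemmas 2 and 3, it gives $\mathcal B$ mass at most $e^{C\sqrt\eta}\Pi_\tau(\mathcal B)+C\varepsilon+\varrho$. Hence, uniformly in $\mathcal B$,
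$$\rho_N(\mathcal B)\le(1+\theta)e^{C\sqrt\eta}\,\Pi_\tau(\mathcal B)+2\,\mathsf{TV}(\mu_{\sf init},\Pi_T)+C\varepsilon+\frac C\theta(\eta+\mathsf S+\varrho).$$

Average over $\zeta$. Fact 5 bounds the mean initial distance by $\sqrt\tau\le\varepsilon$, and $\mathbb E_\zeta\varrho\le\eta$ for large $D$. The choice $\theta=1$ gives the first claim. For the second, subtract $\Pi_\tau(\mathcal B)$ and take the supremum over $\mathcal B$ before averaging. Then choose $\theta=\min\{1,(\eta+\mathcal E_{\sf sc}(A,x^\star))^{1/2}\}$. ∎

## Appendix C. Proof of Theorem 3

Fix $A\in\mathcal A$. Appendices A.1–A.3 apply with $\varepsilon=1$, since they do not involve the schedule. The constant in $L\le n^c$ is chosen so that every power of $L$ below is at most $n^{1/100}$. With a large constant $C_2$, put
$$t_*=\frac{L^6\sigma^2m}n,\qquad\mathsf g=\frac{L^{C_2}}\sigma,\qquad\phi^0(x)=\frac{\sqrt t\,A^\top A(x^\star-x)}{a_t}.$$
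We discard the negligible event $\|A^\top\zeta\|_\infty>L$. Then $\|\phi-\phi^0\|_\infty\le L\min\{1,\sqrt t/\sigma\}$.

### C.1 Typical sets

For $(\omega,\gamma)\in[1,2]\times[0,1]$ and a standard Gaussian scalar $\xi$, let
$$\mathsf k_{\omega,\gamma}(x)=\mathbb E\exp\big(-\omega(x+\sqrt{2\gamma}\,\xi)^2/2\big).$$
Let $\mathcal G_t$ be the set of $x=\sqrt t\,u$ with the following properties. It does not depend on $\zeta$.

- **(G1)** $\|x\|\le e^{60L}$ and $\|\ell_1(u)+\phi^0\|_\infty\le2L$. At least $n/2$ coordinates have $|u_i|\ge\frac12$, and at most $n/10$ have $|u_i|\ge2$.
- **(G2)** If $t_*/L^2\le t\le t_*$, then $|u_i|\le L$ for at least $3k/4$ indices $i\in S$.
- **(G3)** If $t\le t_*$, then $\|\phi^0\|_\infty\le\mathsf g\sqrt t/2$.
- **(G4)** If $t\le t_*$, then for every $\varphi$ in the row space of $A$ with $\|\varphi\|_\infty\le\mathsf g\sqrt t$, the function
$$(\omega,\gamma)\mapsto\frac1n\sum_i\mathsf k_{\omega,\gamma}\big(u_i+\gamma\ell_1(u_i)+\gamma\varphi_i\big)-\big(1+\omega(1+\gamma^2)\big)^{-1/2}$$
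and its two partial derivatives are bounded by $L^C/\sqrt n$.

**Lemma 5.** *The complement of $\mathcal G_t$ is negligible under $\Pi_t$.*

*Proof.* Off the support of $Z$, which has size at most $q$, we have $u=\xi+\mathsf a$ with $\mathsf a=f+(M^{1/2}-I)\xi$. The vector $\mathsf a$ lies in the row space of $A$, and $\|\mathsf a\|\prec\sqrt m$. Together with Lemma 4, this gives (G1). For $t\le1$ we also have $|u_i|\le L$ off the support, outside a negligible event, because $\mathbb P(Z_i=0\mid X)=1-\varsigma(u_i)$.

*(G2).* At these levels, (A.1) and (A.2) give $x^{\star\top}Gx^\star\le6k$. Since $k\ge L^2$, we have $\mathcal U(0)\le4k$ outside a negligible event. The atom of the prior at zero then gives $\int e^{-\mathcal U}dp_\star\ge e^{-6k}$. The event $|\operatorname{supp}Z\cap S|>k/4$ has prior probability at most $2^k(s/n)^{k/4}\le2^kn^{-k/6}$. By Fact 2, it is negligible under $\mathcal P_t$.

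*(G3).* Lemma 4 gives $\|f\|_\infty\prec\sqrt t\,(\sqrt k+1/\sigma)\le2\sqrt t/\sigma$. The $i$-th entry of $QM^{1/2}\xi$ has variance at most $Q_{ii}\le2t/\sigma^2$. So $\|\phi\|_\infty\prec\sqrt t/\sigma$, and the same holds for $\phi^0$.

*(G4).* Let $\mathsf G(u,b)$ be $\mathsf k_{\omega,\gamma}(u+\gamma b)$ or its derivative in $\omega$ or $\gamma$. It is even in $(u,b)$. It and its derivatives of order at most two in $(u,b)$ are bounded by $C(1+|b|)$. The term subtracted in (G4), or its corresponding derivative, equals $\mathbb E\,\mathsf G(\xi_1,-\xi_1)$.

The support of $Z$ contributes $\prec q$ to $\sum_i\mathsf G(u_i,\ell_1(u_i)+\varphi_i)$. Given $X$, the size of this support is a sum of independent Bernoulli variables with means $\varsigma(u_i)$. Fact 1 and Chebyshev's inequality therefore give $\sum_i\varsigma(u_i)\le4q$ outside a negligible event. So replacing $\ell_1(u_i)$ by $-u_i$ off the support costs $\prec q$.

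Now expand around $(\xi_i,-\xi_i)$. Since $\|\mathsf a\|\prec\sqrt m$ and $\|\varphi\|\prec\sqrt m$, the second-order terms sum to $\prec m$. Restoring the omitted coordinates in the terms of order zero and one also costs $\prec m$. The first-order terms are inner products of $\mathsf a$ or $\varphi$ with a vector $(\partial\mathsf G(\xi_i,-\xi_i))_i$. That vector has independent, symmetric, sub-Gaussian entries, so its projection on the row space has norm $\prec\sqrt m$. These terms are thus $\prec m$, uniformly in $\varphi$. Finally, $\sum_i\mathsf G(\xi_i,-\xi_i)$ deviates from its mean by $\prec\sqrt n$.

As $m\le\sqrt n$, this proves (G4) for fixed $(\omega,\gamma)$. A grid of mesh $1/n$ makes the bound uniform. ∎

### C.2 Every successful schedule is long

**Step 1: the score estimate.** Fix a unit vector $e\in\ker A$. Let
$$\widehat s_t(x)=\begin{cases}\nabla\log p_t(x),&x\in\mathcal G_t,\\ \exp(200L)\operatorname{sgn}(e^\top x)\,e,&x\notin\mathcal G_t,\end{cases}$$
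with $\operatorname{sgn}0=1$. We have $\|\nabla\log p_t(x)\|\le\|x\|/t$. Also, $\Pi_t$ is a mixture of Gaussians whose means and covariances have norm at most $e^{CL}(1+\|y\|)$. Lemma 5 and Cauchy–Schwarz give $\mathcal E_{\sf sc}(A,x^\star)\le e^{-100L}$ for large $D$.

Suppose $\widehat X_j\notin\mathcal G_{t_j}$. The likelihood drift is orthogonal to $e$, so $|e^\top\widehat X_{j+1}|\ge\frac12\exp(100L)$ outside a negligible event. By (G1), this repeats at every later step, and the run fails.

Assume, for a contradiction, that $\|\widehat X_N-x^\star\|\le\frac12\|x^\star\|$ with probability above $\frac12$. Let $\mathcal E$ be this event with the negligible events of this subsection removed. Then $\mathbb P(\mathcal E)\ge\frac13$. On $\mathcal E$, every $\widehat X_j$ with $j<N$ lies in $\mathcal G_{t_j}$. Any inequality on the deterministic schedule that holds on $\mathcal E$ is true outright. Write $\gamma_j=h_j/t_j\le1$.

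**Step 2: the levels must pass through $t_*$.** If $\widehat X_j\in\mathcal G_{t_j}$, then $\|b\|_\infty\le3L$. Consider the $n/2$ coordinates with $|u_i|\ge\frac12$. Independently and with probability at least $\frac12$, each satisfies $|\widehat X_{j+1,i}|\ge\sqrt{t_j/(25L)}$. If $\gamma_j\le1/(12L)$, this holds because the conditional mean has size at least $\sqrt{t_j}/4$. Otherwise the injected noise ensures it. So on $\mathcal E$, at least $n/5$ coordinates are this large.

For $j<N-1$, (G1) then forces $t_{j+1}\ge t_j/(100L)$. For $j=N-1$, success forces $t_{N-1}\le CL^5\sigma^2k/n\le t_*$. Let $j_0$ be the first index with $t_{j_0}\le t_*$. We claim that, on $\mathcal E$,
$$|\widehat X_{j_0,i}|\le L\sqrt{t_{j_0}}\quad\text{for at least }3k/4\text{ indices }i\in S.\tag{C.1}$$
If $j_0>0$, then $t_{j_0}\ge t_*/L^2$, and (C.1) is (G2). If $j_0=0$, then $\widehat X_0$ has the law of $X_{t_0}(0,\xi)$. At $z=0$ we have $f=\sqrt{t_0}\,(Gx^\star+\mathsf z)$, so $\|f_S\|\prec\sqrt{kt_*}/\sigma$. Outside a negligible event this norm is below $\sqrt k/10$, and (C.1) follows.

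**Step 3: the steps must be short.** For $j_0\le j<N-1$, put $\omega_j=\min\{2,t_j/t_{j+1}\}$ and
$$H_j=\frac1n\sum_ie^{-\widehat X_{j,i}^2/2t_j},\qquad H_j'=\frac1n\sum_ie^{-\omega_j\widehat X_{j+1,i}^2/2t_j}\ge H_{j+1}.$$
When $\widehat X_j\in\mathcal G_{t_j}$, (G3) allows us to apply (G4) with $\varphi=\phi$. Comparing the points $(\omega_j,\gamma_j)$ and $(1,0)$ gives $|H_j-2^{-1/2}|\le L^C/\sqrt n$ and
$$\mathbb E[H_j'\mid\widehat X_j]\le H_j-c(\omega_j-1+\gamma_j^2)+L^C\gamma_j/\sqrt n.$$
As a function of $\xi_j$, $H_j'$ is $C\sqrt{\gamma_j/n}$-Lipschitz. By Gaussian concentration, the martingale differences $H_l'-\mathbb E[H_l'\mid\widehat X_l]$ sum to $\prec(\sum_l\gamma_l/n)^{1/2}$ over every interval of indices.

Telescope on $\mathcal E$. An interval of length one shows that $\omega_j<2$, so $\omega_j=t_j/t_{j+1}$. With $\epsilon_0=L^C/\sqrt n$, we obtain
$$\log\frac{t_j}{t_{j'}}+\sum_{j\le l<j'}\gamma_l^2\le\epsilon_0\Big(1+\sum_{j\le l<j'}\gamma_l\Big),\qquad j_0\le j<j'\le N-1.\tag{C.2}$$
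In particular, using Cauchy–Schwarz for the second bound,
$$\gamma_j\le\sqrt{2\epsilon_0}\ \ (j_0\le j<N-1),\qquad\sum_{j_0\le l<N-1}\gamma_l\le1+2\epsilon_0N.\tag{C.3}$$
Define smoothed levels by $\tilde t_j=\max_{j_0\le l\le j}t_l\exp(-\epsilon_0\sum_{l\le i<j}\gamma_i)$. By (C.2),
$$t_j\le\tilde t_j\le e^{\epsilon_0}t_j,\qquad e^{-\epsilon_0\gamma_j}\tilde t_j\le\tilde t_{j+1}\le\tilde t_j.\tag{C.4}$$

**Step 4: leaving the spike is slow.** Let $\Psi$ solve
$$\Psi''-(1-1/L)u\Psi'=1,\qquad\Psi(0)=\Psi'(0)=0.$$
This function is even and convex, and $1+|\Psi'(u)|$ is within constant factors of $e^{(1-1/L)u^2/2}$. Let $r_j$ be the value of $r$ at level $t_j$, and put $\iota_j=\mathsf g\sqrt{t_j}\le L^Cn^{-1/3}$. Both are nonincreasing in $j$. Define
$$\mathcal W_j(x)=\min\Big\{L^3r_j\iota_j\,\Psi\big(x/\tilde t_j^{\,1/2}\big),\ \ \iota_j+1-e^{-2\mathsf g|x|}\Big\}.$$

Write $u=x/\tilde t_j^{\,1/2}$, and define $\bar u\le C\sqrt L$ by $r_je^{\bar u^2/2}=1/(8L)$. Then $\Psi(\bar u)\ge c/(r_jL^{3/2})$. The second expression in the minimum lies between $\iota_j$ and $\iota_j(1+3|u|)$. So the first expression is the smaller one when $|u|\le1$. By convexity of $\Psi$, the second is the smaller one when $|u|\ge\bar u$.

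Let $x=\widehat X_{j,i}$ and $x'=\widehat X_{j+1,i}$, where $j_0\le j<N-1$ and $\widehat X_j\in\mathcal G_{t_j}$. By (G3), the likelihood drift on this coordinate is at most $\mathsf g$ in absolute value. We claim that
$$\mathbb E[\mathcal W_{j+1}(x')\mid\widehat X_j]\le\mathcal W_j(x)+2L^3r_j\iota_j\gamma_j.\tag{C.5}$$

*Suppose the first expression attains the minimum.* Then $|u|\le\bar u$, so the slab probability $\varsigma$ of this coordinate is at most $1/(4L)$. Put $\tilde\gamma=h_j/\tilde t_{j+1}=\gamma_j(1+O(\epsilon_0))$. By (C.4), $u'=x'/\tilde t_{j+1}^{\,1/2}$ satisfies
$$u'=u+\tilde\gamma\big(-(1-\epsilon')u+O(\iota_j)\big)+\sqrt{2\tilde\gamma}\,\xi,\qquad|\epsilon'|\le\frac1{2L}.$$
Taylor's formula and the equation for $\Psi$ give
$$\mathbb E\Psi(u')\le\Psi(u)+\tilde\gamma\Big[1-\frac{|u\Psi'(u)|}{2L}+L^C\big(\iota_j+\sqrt{\gamma_j}\big)\big(1+|\Psi'(u)|\big)\Big]\le\Psi(u)+2\gamma_j.$$
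The last step uses (C.3). For $|u|\ge1$ the negative term absorbs the error, and for $|u|\le1$ the derivative $\Psi'$ is bounded.

*Suppose the second expression attains the minimum.* By symmetry we may assume $x\ge\sqrt{t_j}$. The prior drift points toward zero and has size at most $x/t_j$, so $\sqrt{t_j}/2\le\mathbb Ex'\le x+h_j\mathsf g$. Hence
$$\mathbb Ee^{-2\mathsf gx'}=\exp(-2\mathsf g\,\mathbb Ex'+4\mathsf g^2h_j)\ge e^{-2\mathsf gx}.$$
Replacing $x'$ by $|x'|$ costs at most $\mathbb E[e^{-2\mathsf gx'};x'<0]\le2e^{-c/\gamma_j}$. By (C.3), this is at most $r_j\iota_j\gamma_j$. This proves (C.5).

**Step 5: conclusion.** We have $r_j\iota_j\le2(s/n)\mathsf gt_*\le L^Cms\sigma/n^2$. By (C.3), the increments in (C.5) sum to at most
$$L^C\,\frac{ms\sigma}{n^2}\Big(1+\frac N{\sqrt n}\Big)\le\frac1L,$$
provided the exponent in the bound on $N$ in Theorem 3 is large enough.

A coordinate satisfying (C.1) starts with $\mathcal W_{j_0}\le1/L$. On the other hand, $|x|\ge\sigma$ implies $\mathcal W_{N-1}(x)\ge\frac12$. Stop the process when it leaves the typical sets. For each $i$, the probability that $\mathcal E$ holds, that coordinate $i$ satisfies (C.1), and that $|\widehat X_{N-1,i}|\ge\sigma$ is then at most $4/L$. By Markov's inequality, more than $k/4$ coordinates do this with probability at most $16/L<\frac13$.

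So at some outcome in $\mathcal E$, at least $k/2$ indices $i\in S$ have $|\widehat X_{N-1,i}|<\sigma$. On $\mathcal E$, the last step moves each coordinate by at most $5L\sqrt{t_*}\le\sigma$. At this outcome,
$$\|\widehat X_N-x^\star\|\ge(L^2-2)\,\sigma\sqrt{k/2}>\tfrac12\|x^\star\|,$$
which contradicts the definition of $\mathcal E$. ∎
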